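# On the Cost-Independent Stability of Electricity Market Dynamics with Convex Costs and Misaligned Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the regularized real-time market of You, Jiang, Yeung, Gayme and Mallada, which couples price-bidding generators with linearized swing dynamics. With misaligned bidders, this loop was known to be globally stable if costs are quadratic and the regularization coefficient $\rho$ is below four times the smallest cost curvature. We prove that the same market is stable under a condition that involves no cost data. It suffices that $\rho\le\frac12\sqrt{\underline\tau/\bar\tau}$, where $\bar\tau$ is the largest bidding time constant and $\underline\tau$ is the smallest time constant of the market's virtual dispatch. Every trajectory then converges to an efficient equilibrium. The result covers any mixture of aligned and misaligned price bidders and all closed convex costs with finite profit functions, provided the dispatch problem has a KKT point. For quadratic costs we find the exact condition for stability on all networks, which shows that the factor $\frac12$ cannot be raised above $1$. Finally, if supply grows at most linearly with price, a market that halves $\rho$ finitely many times approaches the efficient equilibrium set without knowing costs or bidding speeds.

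## I. Introduction

Electricity markets that clear within seconds act as feedback controllers of the grid. Unlike an ordinary controller, such a market closes its loop through participants whose costs are private. A stability guarantee is therefore most useful when the operator can verify it without knowing those costs.

The coupling between market and grid dynamics was first analyzed in [2]. Later designs derived prices from the Lagrangian of the dispatch problem, for participants who choose quantities [3], [4] or prices [5]. You et al. [1] unified these designs through a notion of *alignment*, under which the closed loop is a saddle flow. They also exhibited a natural *misaligned* bidding rule that destabilizes the saddle-based market, and they restored stability with a proximal regularization of weight $\rho$. Their guarantee [1, Theorem 5] is the closest result to ours. It assumes quadratic costs with curvatures $c_j>0$, no capacity limits, and

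$$\rho<4\min_j c_j. \tag{1}$$

Condition (1) depends on private data, and it admits no $\rho$ at all in the limit of linear costs. Recent work treats saddle flows of general convex-concave functions [6], but the misaligned loop lacks this structure. The frequency-based pricing of [7] allows capacity limits, but concerns quadratic costs and generators that adjust quantities. We know of no earlier improvement of (1).

*Contributions of this work.* We keep the linearized network model and the regularized market of [1].

First, we prove global convergence for closed convex costs with finite profit functions, assuming that the dispatch problem has a KKT point (Theorem 1). Linear and piecewise linear costs with capacity limits are included. Each generator must meet either a curvature condition that extends (1) or a new condition on time constants. Under the latter, any $\rho$ is admissible once the virtual dispatch is slow enough relative to the bids.

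Second, for quadratic costs we give in closed form the necessary and sufficient condition for stability on all networks (Theorem 2). It shows that our cost-independent bound on $\rho$ is optimal within a factor of two. It also shows that no fixed tuning works for all costs and all bidding speeds.

Third, for supply of at most linear growth, we give a self-tuning market that needs neither kind of information (Theorem 3).

The tools have classical origins. We use the multipliers of Popov [8] and Zames and Falb [9], together with shifted and Krasovskii passivity [10], [11]. Popov-type conditions for power networks appear in [12], and network-independent criteria with converses appear in [13]. The self-tuning rule follows the idea of switching adaptive control [14]. The new step is to find one supply rate for which both the projected pricing dynamics and the misaligned bidders are dissipative, however steep their supply curves are.

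Section II sets up the model, and Section III presents the main theorem. Section IV gives the exact threshold and the self-tuning market. Section V concludes.

*Notation.* The element-wise projection $[y]^+_u$ has entries $y_i$ if $y_i>0$ or $u_i>0$, and $0$ otherwise. A matrix $T^v$ is diagonal with positive time constants $\tau^v_j$. We write $\|v\|_P^2:=v^TPv$, $\partial$ for the convex subdifferential, and $\mathbf 1$ for the all-ones vector. Once an equilibrium is fixed, $\delta v:=v-v^*$.

## II. Problem Formulation and Setup

### A. Planner's Problem

Let $(\mathcal N,\mathcal E)$ be a connected network with incidence matrix $C$, constant demand $d$, and one generator per bus. The positive diagonal matrices $M$, $D$ and $B$ collect inertia, damping and line sensitivities. The matrix $H^T$ stacks $\pm BC^T(CBC^T)^\dagger$, and $F$ stacks the corresponding line limits. The planner seeks nominal frequency and a solution of

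$$\min_q\ \sum_jJ_j(q_j)\quad\text{s.t.}\quad \mathbf 1^T(q-d)=0,\quad H^T(q-d)\le F. \tag{2}$$

Each cost $J_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, with the value $+\infty$ encoding capacity limits. Let $c_j\ge0$ be such that $J_j(p)-c_jp^2/2$ is convex. The choice $c_j=0$ is always allowed. The profit function and the supply map are

$$\Pi_j(r):=\sup_p\{rp-J_j(p)\},\qquad S_j:=\partial\Pi_j=(\partial J_j)^{-1}.$$

A *KKT point* is a triple $(q^*,\lambda^*,\eta^*)$ such that, with $\pi^*:=\lambda^*\mathbf 1-H\eta^*$ and $\psi^*:=F-H^T(q^*-d)$,

$$q_j^*\in S_j(\pi_j^*)\ \ \forall j,\qquad \mathbf 1^T(q^*-d)=0,\qquad 0\le\eta^*\perp\psi^*\ge0. \tag{3}$$

Then $q^*$ solves (2) and maximizes each generator's profit at the prices $\pi^*$.

**Assumption 1.** Every $\Pi_j$ is finite on $\mathbb R$, and a KKT point exists.

The first part makes $S_j$ nonempty-valued and locally bounded. It holds for every generator with a bounded capacity range. It also holds whenever $(\nabla J_j)^{-1}$ is defined at all prices, as the bidding rules of [1] require. Given the first part, a KKT point exists if (2) is feasible and each $J_j$ is a finite convex function on $\mathbb R$ restricted to a closed interval.

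### B. Grid and Market Dynamics

Given price bids $\alpha$ and frequencies $\omega$, the regularized market of [1] announces the prices and dispatch

$$\pi=\lambda\mathbf 1-H\eta-\omega,\qquad q=\hat q+e/\rho,\qquad e:=\pi-\alpha,$$

where $\rho>0$ and $\hat q$ is the virtual dispatch. With $\tilde\theta$ denoting the angle differences, the grid and the market evolve as

$$\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=q-d-D\omega-CB\tilde\theta, \tag{4}$$

$$\tau^\lambda\dot\lambda=-\mathbf 1^T(q-d),\qquad T^\eta\dot\eta=[H^T(q-d)-F]^+_\eta,\qquad T^{\hat q}\dot{\hat q}=e. \tag{5}$$

### C. Rational Bidding of Individual Generators

Generator $j$ raises its bid when it is dispatched above its preferred output $p_j$ at a reference price $r_j$:

$$\tau_j^\alpha\dot\alpha_j=q_j-p_j,\qquad p_j\in S_j(r_j),\qquad r_j:=\mu_j\pi_j+(1-\mu_j)\alpha_j. \tag{6}$$

The constant $\mu_j\in[0,1]$ measures misalignment. The aligned price bidding of [1], [5] is $\mu_j=0$, and the misaligned bidding of [1] is $\mu_j=1$.

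The state is $x:=(\tilde\theta,\omega,\lambda,\eta,\hat q,\alpha)\in\mathbb I:=\{x\mid\eta\ge0\}$. A *trajectory* is a locally absolutely continuous curve in $\mathbb I$ that satisfies (4)–(6) almost everywhere. Velocities are bounded on bounded sets, so trajectories are locally Lipschitz. We do not assume that they are unique, and our results apply to all of them.

## III. Market Dynamics with Convex Costs

### A. Equilibrium Analysis and Asymptotic Stability

Let $\mathbb E$ be the set of equilibria. Its description in [1, Theorem 4] carries over (proof in Appendix A).

**Proposition 1.** *A point of $\mathbb I$ lies in $\mathbb E$ if and only if $\omega=0$, $\alpha=\pi$, $CB\tilde\theta=q-d$, and $(q,\lambda,\eta)$ is a KKT point. Under Assumption 1, $\mathbb E\neq\varnothing$.*

Equilibria need not be isolated, so we use the notion of semistability [15].

**Definition 1.** The loop (4)–(6) is *globally semistable* if

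- a trajectory starts from every point of $\mathbb I$;
- every maximal trajectory is defined on $[0,\infty)$ and converges to a point of $\mathbb E$;
- every point of $\mathbb E$ is Lyapunov stable.

Our main result is the following (proof in Appendix B).

**Theorem 1.** *Let Assumption 1 hold. Suppose there is a $\kappa>0$ such that each generator satisfies at least one of*

$$\mu_j^2\rho\le4c_j, \tag{C1}$$

$$\rho\Big(\kappa\mu_j\tau_j^\alpha+\frac1{\kappa\tau_j^{\hat q}}\Big)\le1. \tag{C2}$$

*Then the loop (4)–(6) is globally semistable.*

Theorem 5 of [1] is the case in which all costs are quadratic, all $\mu_j=1$, and (C1) holds strictly at every bus. Condition (C2) contains no cost data. Put $\bar\tau:=\max_j\tau_j^\alpha$ and $\underline\tau:=\min_j\tau_j^{\hat q}$. The choice $\kappa=(\bar\tau\underline\tau)^{-1/2}$ gives a simple design rule.

**Corollary 1.** *If*

$$\rho\le\tfrac12\sqrt{\underline\tau/\bar\tau}, \tag{7}$$

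*then the loop is globally semistable for all networks, demands and costs that satisfy Assumption 1, and for all $\mu_j\in[0,1]$.*

The operator chooses both $\rho$ and $T^{\hat q}$, so it needs only an upper bound on the bidders' time constants. Capacity limits, like line limits, are guaranteed at equilibrium and may be exceeded in transient.

### B. Underlying Rationale: Look-Ahead Passivity

The derivative of the quadratic Lyapunov function in [1] does not involve the time constants, so it cannot detect (C2). We work instead with the operator

$$\Lambda v:=\dot v+\kappa v.$$

Up to scaling, $\Lambda v$ is the linear forecast of $v$ at horizon $1/\kappa$. It is used only in the analysis. Condition (C2) says that a second-order filter attached to bidder $j$ has real poles, and that $\kappa$ lies between their decay rates. The bidder is then passive from forecast price to forecast dispatch.

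To state this, fix an equilibrium and define

$$\Phi_j(v):=\Pi_j(\pi_j^*+v)-\Pi_j(\pi_j^*)-q_j^*v.$$

This function is finite and convex, $\Phi_j\ge0=\Phi_j(0)$, and $\delta p_j\in\partial\Phi_j(\delta r_j)$. The following inequality is proved in Appendix C.

**Proposition 2.** *Let Assumption 1 hold, and let generator $j$ satisfy (C2) with $\mu_j>0$. Along every trajectory and for all $t_0\le t$,*

$$\int_{t_0}^t(\Lambda\delta\pi_j)(\Lambda\delta q_j)\ge-R_j(t_0),$$

*where*

$$R_j:=\frac{(\delta q_j+\kappa\tau_j^\alpha\delta\alpha_j)^2}{2\tau_j^\alpha}+\frac{(e_j+\kappa\tau_j^{\hat q}\delta\hat q_j)^2}{2\tau_j^{\hat q}}+\frac{\Phi_j(\delta r_j)}{\rho\mu_j\tau_j^\alpha}.$$

The rest of the loop is monotone and satisfies the complementary inequality. Together they bound the state and the energy of $\omega$. Strict convexity is unnecessary, because the frequency alone reveals any persistent motion (proof in Appendix D).

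**Proposition 3.** *Let Assumption 1 hold and let $\rho>0$ be arbitrary. If a trajectory on $[t_0,\infty)$ is bounded and $\int_{t_0}^\infty\|\omega\|^2<\infty$, then all its limit points lie in $\mathbb E$.*

## IV. Limits of Fixed Market Parameters

### A. Exact Threshold for Quadratic Costs

We call a cost *quadratic* if it equals $cp^2/2+\bar cp$ on $\mathbb R$ with $c>0$. For a generator with parameters $(c,\mu,\tau^\alpha,\tau^{\hat q})$, consider the condition

$$\mu\le2\sqrt{\frac c\rho}+\frac{\tau^{\hat q}}{\rho\tau^\alpha}\Big(\frac1\rho+\frac{1-\mu}c\Big). \tag{8}$$

It identifies exactly which such generators can be admitted to arbitrary networks (proof in Appendix E).

**Theorem 2.**

1. *If Assumption 1 holds, all costs are quadratic, and every generator satisfies (8), then the loop is globally semistable.*
2. *Suppose a generator with quadratic cost violates (8). Then there is a two-bus network, with a copy of this generator at each bus, whose loop has an unstable equilibrium for every $\tau^\lambda$ and $T^\eta$.*

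For $\mu=1$, condition (8) reads $2\sqrt{c/\rho}+\tau^{\hat q}/(\rho^2\tau^\alpha)\ge1$. Letting $c\to0$ or $\tau^\alpha\to\infty$ gives the next result, in which networks range over those satisfying Assumption 1.

**Corollary 2.** *Let all generators have $\mu_j=1$ and common time constants $\tau^\alpha,\tau^{\hat q}$.*

1. *The loop is globally semistable for all networks and all quadratic costs if and only if $\rho\le\sqrt{\tau^{\hat q}/\tau^\alpha}$.*
2. *For quadratic costs of curvature $c$, it is globally semistable for all networks and all $\tau^\alpha>0$ if and only if $\rho\le4c$.*

Thus the constant $4$ in (C1) is optimal, and the factor $\frac12$ in (7) cannot be raised above $1$.

**Illustrative example.** Take $\mu_j=\tau_j^\alpha=\tau_j^{\hat q}=1$ and quadratic costs with $c_j=0.01$. Condition (1) requires $\rho<0.04$, whereas the exact threshold (8) lies between $1.11$ and $1.12$. Corollary 1 allows $\rho\le0.5$, even if the costs are replaced by linear costs with capacity limits. With $\tau_j^{\hat q}=400$ it allows $\rho\le10$.

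### B. Market Modification

By Corollary 2, no fixed parameters suit all costs and all bidding speeds. The market can instead tune $\rho$ online. It can compute $N(t):=\|x(t)-x(0)\|^2$, since it observes $\omega$ and $\alpha$, and $\tilde\theta(t)-\tilde\theta(0)=C^T\int_0^t\omega$.

Choose any $\rho_0>0$ and set $s_0:=0$. Stage $l=0,1,\dots$ starts at time $s_l$ and uses $\rho=2^{-l}\rho_0$. It ends at the first time $t=s_{l+1}$, if there is one, at which

$$N(t)+\int_{s_l}^t\|\omega\|^2=5^{l+1}\big(1+N(s_l)\big). \tag{9}$$

The state $x$ is kept continuous across stages. This rule always settles (proof in Appendix F).

**Theorem 3.** *Let Assumption 1 hold. Suppose there is a constant $K_S$, not necessarily known, with $|p|\le K_S(1+|r|)$ for all $j$, $r$ and $p\in S_j(r)$. Then, for all time constants and all $\mu_j\in[0,1]$, every maximal trajectory of the self-tuning loop has finitely many stages, is defined and bounded on $[0,\infty)$, and satisfies $\operatorname{dist}(x(t),\mathbb E)\to0$.*

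The growth condition holds if each generator has a bounded capacity range or a strongly convex cost. Theorem 3 does not assert Lyapunov stability or convergence to a single point.

## V. Conclusion

For the linearized grid model, the regularized market of [1] can be tuned without cost information. An upper bound on the bidding time constants suffices for all convex costs satisfying Assumption 1. With self-tuning, approach to the efficient set needs no such bound when supply grows at most linearly. The best constant in (7) is exactly $1$ for quadratic costs. For general convex costs we have located it only in $[\frac12,1]$.

## Appendix

### A. Proof of Proposition 1

At an equilibrium $C^T\omega=0$, so $\omega$ is a multiple of $\mathbf 1$. Summing the swing equations and using $\dot\lambda=0$ gives $\mathbf 1^TD\omega=0$. Hence $\omega=0$ and $CB\tilde\theta=q-d$. Next, $\dot{\hat q}=0$ means $\alpha=\pi=r$. The conditions $\dot\alpha=0$, $\dot\lambda=0$ and $\dot\eta=0$ are then the three parts of (3). The converse follows by substitution. Finally, $CB\tilde\theta=q^*-d$ is solvable because $\mathbf 1^T(q^*-d)=0$ and the network is connected. ∎

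### B. Proof of Theorem 1

We use Propositions 2 and 3, whose proofs are independent of this one. We also need a lemma that combines the shifted and Krasovskii storage functions. Difference quotients handle the nonsmooth terms, as is standard for monotone evolutions [16].

**Lemma 1.** *Let $P\succ0$, and let $\xi,f$ be locally Lipschitz on an open interval. Let $\mathcal T$ be a full-measure set of times at which $\xi$ is differentiable, and put $n:=f-P\dot\xi$ on $\mathcal T$. Suppose $(\xi(t)-\xi(t'))^T(n(t)-n(t'))\ge0$ for all $t,t'\in\mathcal T$. Define*

$$W:=\tfrac12\|\Lambda\xi\|_P^2+\kappa\xi^Tn=\tfrac12\|\dot\xi\|_P^2+\kappa\xi^Tf+\tfrac{\kappa^2}2\|\xi\|_P^2. \tag{10}$$

*Then, for $t_0<t$ in $\mathcal T$,*

$$W(t)-W(t_0)+\kappa^2\int_{t_0}^t\xi^Tn\le\int_{t_0}^t(\Lambda\xi)^T\Lambda f.$$

*Proof.* Let $\xi_h:=(\xi(\cdot+h)-\xi)/h$, and define $f_h$ likewise. The hypothesis gives $\frac d{dt}\frac12\|\xi_h\|_P^2\le\xi_h^Tf_h$ almost everywhere. Integrate and let $h\downarrow0$. By dominated convergence,

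$$\tfrac12\|\dot\xi(t)\|_P^2-\tfrac12\|\dot\xi(t_0)\|_P^2\le\int_{t_0}^t\dot\xi^T\dot f.$$

The sum of the last two terms in (10) is locally Lipschitz, with derivative $\kappa(\dot\xi^Tf+\xi^T\dot f)+\kappa^2\xi^T(f-n)$. Adding its integral proves the claim. ∎

We now prove the theorem in three steps.

**Step 1: An a priori estimate.** Fix $x^*\in\mathbb E$ and a trajectory on any interval. Let $\mathcal T$ be the set of interior times at which $x$ is differentiable and (4)–(6) hold.

Partition $\mathcal N=\mathcal N_1\cup\mathcal N_2$ so that (C1) holds on $\mathcal N_1$, while (C2) and $\mu_j>0$ hold on $\mathcal N_2$. This is possible because $\mu_j=0$ implies (C1). Let $u$ equal $\delta q$ on $\mathcal N_2$ and $0$ on $\mathcal N_1$. Set

$$\begin{aligned}
\xi&:=(\delta\tilde\theta,\ \omega,\ \delta\lambda,\ \delta\eta,\ \delta\hat q_{\mathcal N_1},\ \delta\alpha_{\mathcal N_1}),\\
P&:=\operatorname{blockdiag}(B,M,\tau^\lambda,T^\eta,T^{\hat q}_{\mathcal N_1},T^\alpha_{\mathcal N_1}),\\
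f&:=(0,\ u,\ -\mathbf 1^Tu,\ H^Tu,\ 0,\ 0),
\end{aligned}$$

and $n:=f-P\dot\xi$. By the definition of $\pi$,

$$\xi^Tf=-\delta\pi^Tu,\qquad(\Lambda\xi)^T\Lambda f=-\sum_{j\in\mathcal N_2}(\Lambda\delta\pi_j)(\Lambda\delta q_j). \tag{11}$$

Write the projected equation as $T^\eta\dot\eta=H^T(q-d)-F+\psi$, where $\psi\ge0$ and $\eta^T\psi=0$. Let $\Delta$ denote the difference between two times in $\mathcal T$, or between one such time and the equilibrium, where $\xi=n=0$ and $\psi=\psi^*$. Substituting (4)–(6), the terms containing $C$ cancel and we obtain

$$\Delta\xi^T\Delta n=\|\Delta\omega\|_D^2-\Delta\eta^T\Delta\psi+\sum_{j\in\mathcal N_1}\big[\Delta\pi_j\Delta q_j-\Delta\hat q_j\Delta e_j-\Delta\alpha_j(\Delta q_j-\Delta p_j)\big].$$

Complementarity gives $-\Delta\eta^T\Delta\psi\ge0$. Since $q_j-\hat q_j=e_j/\rho$, $\alpha_j=r_j-\mu_je_j$ and $r_j\in\partial J_j(p_j)$, each bracket equals

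$$\frac{(\Delta e_j)^2}\rho+\Delta\alpha_j\Delta p_j\ \ge\ \frac{(\Delta e_j)^2}\rho-\mu_j\Delta e_j\Delta p_j+c_j(\Delta p_j)^2\ \ge\ 0,$$

where the last inequality follows from (C1). Thus Lemma 1 applies, and

$$\xi^Tn\ge\|\omega\|_D^2. \tag{12}$$

Combining Lemma 1, (11), (12) and Proposition 2 gives, for $t_0<t$ in $\mathcal T$,

$$\tfrac12\|\Lambda\xi(t)\|_P^2+\kappa^2\int_{t_0}^t\|\omega\|_D^2\le V(t_0),\qquad V:=W+\sum_{j\in\mathcal N_2}R_j.$$

This bounds the whole state, as follows.

- The stable equation $\dot\xi=-\kappa\xi+\Lambda\xi$ bounds $\xi$, and hence $\dot\xi$ and $\delta\pi$.
- The identity $\delta q=M\dot\omega+D\omega+CB\delta\tilde\theta$ then bounds $\delta q$.
- The equation $\tau_j^{\hat q}\dot{\hat q}_j=\rho(q_j-\hat q_j)$ gives $|\delta\hat q_j(t)|\le\max\{|\delta\hat q_j(t_0)|,\sup_{[t_0,t]}|\delta q_j|\}$.
- Finally, $\delta\alpha=\delta\pi-\rho(\delta q-\delta\hat q)$.

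Consequently, for $t_0\in\mathcal T$ and, by continuity, all $t\ge t_0$,

$$\|\delta x(t)\|^2+\int_{t_0}^t\|\omega\|^2\le K\big(\|\delta x(t_0)\|^2+V(t_0)\big). \tag{13}$$

The constant $K$ depends only on $\kappa$, the network, the time constants and an upper bound on $\rho$.

**Step 2: Existence and limit points.** We use the following result [17, Ch. 5]. Let $\mathbb K$ be compact and convex, with normal cone $N_{\mathbb K}$, and let $\mathcal F$ be upper semicontinuous with nonempty compact convex values. Then $\dot x\in\mathcal F(x)-N_{\mathbb K}(x)$ has an absolutely continuous solution in $\mathbb K$ from every point of $\mathbb K$.

Apply it to the unprojected velocity map of (4)–(6), with $\mathbb K$ the intersection of $\mathbb I$ and a closed ball centered at $x(0)$. Since $\dot\eta_i=0$ almost everywhere on $\{\eta_i=0\}$, the normal cone reproduces the projection in (5). The solution is therefore a trajectory until it reaches the boundary of the ball.

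By (13), every maximal trajectory is bounded. Its velocity is then bounded too, so it could be continued past any finite end time. It is thus defined on $[0,\infty)$. By (13) and Proposition 3, it has a limit point in $\mathbb E$.

**Step 3: Stability and convergence.** The function $V$ involves velocities and need not be small near $x^*$, so we first find a time at which it is. Let $\|\delta x(0)\|\le\varepsilon^2$ with $\varepsilon$ small. The $O(\cdot)$ bounds below are uniform over such trajectories.

Velocities are bounded near $x^*$, so $\delta x=O(\varepsilon)$ on $[0,\varepsilon]$. The derivatives of $\tilde\theta,\omega,\lambda,\hat q$ are linear in $\delta x$ and hence $O(\varepsilon)$. The same bound holds for $\dot\alpha_j$ when $c_j>0$, because $|\delta p_j|\le|\delta r_j|/c_j$.

The remaining components of $\dot\xi$ are $\dot\eta$ and those $\dot\alpha_j$ with $j\in\mathcal N_1$ and $c_j=0$. For these $j$, (C1) forces $\mu_j=0$, so $r_j=\alpha_j$. Using the chain rule from the proof of Lemma 2 below, we have almost everywhere

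$$\|\dot\eta\|_{T^\eta}^2=\dot\eta^TH^T\delta q-\frac d{dt}(\psi^{*T}\eta),\qquad \tau_j^\alpha\dot\alpha_j^2=\dot\alpha_j\delta q_j-\frac d{dt}\Phi_j(\delta\alpha_j).$$

The first term on each right side is $O(\varepsilon)$. The functions $\psi^{*T}\eta$ and $\Phi_j(\delta\alpha_j)$ are nonnegative, and they are $O(\varepsilon^2)$ at time $0$. Hence $\int_0^\varepsilon\|\dot\xi\|^2=O(\varepsilon^2)$, and some $t_0\in\mathcal T\cap(0,\varepsilon)$ has $\|\dot\xi(t_0)\|^2=O(\varepsilon)$.

By (10) and the formula for $R_j$, $V(t_0)=O(\varepsilon)$. Then (13) gives $\sup_{t\ge0}\|\delta x(t)\|^2=O(\varepsilon)$. Every equilibrium is therefore Lyapunov stable. A trajectory that has a stable equilibrium as a limit point converges to it, so Step 2 completes the proof. ∎

### C. Proof of Proposition 2

We first prove finite-horizon inequalities of Popov and Zames–Falb type [8], [9].

**Lemma 2.** *Let $\Phi:\mathbb R\to\mathbb R$ be convex with $\Phi\ge0=\Phi(0)$. Let $r$ be locally Lipschitz, and let $p\in\partial\Phi(r)$ be measurable. For $a>0$, let $\dot z_a=a(p-z_a)$ with $z_a(t_0)=0$. Then, for $t\ge t_0$,*

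$$\int_{t_0}^t(\Lambda r)\,p\ge-\Phi(r(t_0)),\qquad\int_{t_0}^t(\Lambda r)(p-z_a)\ge-\Phi(r(t_0)).$$

*Proof.* Divide $\Phi(r(t+h))-\Phi(r(t))\ge p(t)(r(t+h)-r(t))$ by $h$ and let $h\to0$ from both sides. This gives the chain rule $\frac d{dt}\Phi(r)=p\dot r$ almost everywhere. Since $rp\ge0$ and $\Phi\ge0$, the first inequality follows.

For the second, put $\chi:=rp-\Phi(r)\ge0$. Let $\dot\zeta=a(\chi-\zeta)$ with $\zeta(t_0)=0$, so that $\zeta\ge0$. For every real $v$, the subgradient inequality reads $vp(t')\le\Phi(v)+\chi(t')$. Multiply by $a\exp(-a(t-t'))$, integrate over $t'\in[t_0,t]$, and set $v=r(t)$. As $\Phi\ge0$, we obtain at all times

$$rz_a\le\Phi(r)+\zeta.$$

Hence $r(p-z_a)\ge\chi-\zeta=\dot\zeta/a$. Integration by parts now gives

$$\begin{aligned}
\int_{t_0}^t(\Lambda r)(p-z_a)&=\Phi(r(t))-\Phi(r(t_0))-r(t)z_a(t)+(a+\kappa)\int_{t_0}^tr(p-z_a)\\
&\ge-\Phi(r(t_0))-\zeta(t)+(1+\kappa/a)\zeta(t)\ \ge\ -\Phi(r(t_0)).\qquad∎
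\end{aligned}$$

To prove the proposition, drop the index $j$ and the symbol $\delta$, and write $\tau:=\tau_j^\alpha$ and $\sigma:=\tau_j^{\hat q}$. We split the dispatch into two parts.

**Step 1: The part driven by supply.** With $e_1(t_0)=\hat q_1(t_0)=0$, define

$$\mu\tau\dot e_1=p-q_1,\qquad\sigma\dot{\hat q}_1=e_1,\qquad q_1=\hat q_1+e_1/\rho.$$

The characteristic polynomial $\mu\tau s^2+s/\rho+1/\sigma$ is nonpositive at $s=-\kappa$ by (C2). Its roots are therefore $-a$ and $-b$, with $0<a\le\kappa\le b$ and $a+b=1/(\rho\mu\tau)$. The transfer function from $p$ to $\Lambda q_1$ is

$$\frac{(s+\kappa)\big((a+b)s+ab\big)}{(s+a)(s+b)}=\kappa+\frac{w_as}{s+a}+\frac{w_bs}{s+b}.$$

If $a<b$, comparing residues and the value at $s=0$ gives

$$w_a=\frac{a(\kappa-a)}{b-a},\qquad w_b=\frac{b(b-\kappa)}{b-a}.$$

If $a=b=\kappa$, the identity holds with $w_a=w_b=\kappa/2$. In both cases $w_a,w_b\ge0$ and $\kappa+w_a+w_b=a+b$. Thus

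$$\Lambda q_1=\kappa p+w_a(p-z_a)+w_b(p-z_b),$$

and Lemma 2 yields

$$\int_{t_0}^t\Lambda r\,\Lambda q_1\ge-\frac{\Phi(r(t_0))}{\rho\mu\tau}. \tag{14}$$

**Step 2: The remainder.** Put $e_2:=e-e_1$, $\hat q_2:=\hat q-\hat q_1$, $q_2:=q-q_1$ and $\alpha_2:=\alpha+\mu e_1$. Then

$$\tau\dot\alpha_2=q_2,\qquad\sigma\dot{\hat q}_2=e_2,\qquad q_2=\hat q_2+e_2/\rho,\qquad r=\alpha_2+\mu e_2.$$

Since $\pi=r+(1-\mu)e$,

$$\Lambda\pi\,\Lambda q=\Lambda r\,\Lambda q_1+\Lambda\alpha_2\,\Lambda q_2+\mu\,\Lambda e_2\,\Lambda q_2+(1-\mu)\,\Lambda e\,\Lambda q. \tag{15}$$

The signals

$$\Lambda\alpha_2=q_2/\tau+\kappa\alpha_2,\qquad \Lambda\hat q_2=e_2/\sigma+\kappa\hat q_2,\qquad \Lambda\hat q=e/\sigma+\kappa\hat q$$

are locally Lipschitz, with derivatives $\Lambda q_2/\tau$, $\Lambda e_2/\sigma$ and $\Lambda e/\sigma$. Moreover $\Lambda e\,\Lambda q=\Lambda e\,\Lambda\hat q+(\Lambda e)^2/\rho$, and likewise with subscript $2$. The last three terms of (15) therefore sum to at least $\dot U$, where

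$$U:=\tfrac12\big[\tau(\Lambda\alpha_2)^2+\mu\sigma(\Lambda\hat q_2)^2+(1-\mu)\sigma(\Lambda\hat q)^2\big]\ge0.$$

At $t_0$ the signals with subscript $1$ vanish, so $U(t_0)$ is the sum of the first two terms of $R_j(t_0)$. Integrating (15) and using (14) proves the claim. ∎

### D. Proof of Proposition 3

A bounded trajectory is globally Lipschitz, so square integrability implies $\omega(t)\to0$. Let $x(t_k)$ converge, with $t_k\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $x(t_k+\cdot)$ converges locally uniformly to a bounded Lipschitz curve $x^\circ$ on $\mathbb R$, with $\omega^\circ\equiv0$. We show that $x^\circ$ is constant and lies in $\mathbb E$.

The linear equations in (4) and (5) pass to the limit. Hence $\tilde\theta^\circ$ and $q^\circ=d+CB\tilde\theta^\circ$ are constant. Then $\lambda^\circ$ is affine and bounded, so it is constant and $\mathbf 1^T(q^\circ-d)=0$. The only solution of $T^{\hat q}\dot{\hat q}^\circ=\rho(q^\circ-\hat q^\circ)$ that is bounded on $\mathbb R$ is $\hat q^\circ\equiv q^\circ$. Therefore $\alpha^\circ=\pi^\circ=r^\circ$.

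Put $y:=H^T(q^\circ-d)-F$. The projected equation gives $\tau_i^\eta\dot\eta_i^\circ\ge y_i$ almost everywhere, with equality on the open set where $\eta_i^\circ>0$. Boundedness forces $y_i\le0$.

Suppose $\eta_i^\circ(t)>0$ for some $t$. Going backward from $t$, the function $\eta_i^\circ$ stays positive and is affine with slope $y_i/\tau_i^\eta$. Boundedness then forces $y_i=0$, so $\eta_i^\circ$ is constant on $\mathbb R$. Thus $\eta^\circ$ is constant and $0\le\eta^\circ\perp-y\ge0$. In particular $x^\circ$ is constant.

Finally, (6) gives

$$\int_{t_k}^{t_k+1}p_j=\int_{t_k}^{t_k+1}q_j-\tau_j^\alpha\big(\alpha_j(t_k+1)-\alpha_j(t_k)\big)\to q_j^\circ.$$

On these intervals $p_j$ is bounded and $r_j\to\pi_j^\circ$ uniformly. Integrating $\Pi_j(v)\ge\Pi_j(r_j)+p_j(v-r_j)$ and passing to the limit gives $\Pi_j(v)\ge\Pi_j(\pi_j^\circ)+q_j^\circ(v-\pi_j^\circ)$ for all $v$. Hence $q_j^\circ\in S_j(\pi_j^\circ)$, and Proposition 1 applies. ∎

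### E. Proof of Theorem 2

For one generator, write $k:=1/\rho$, $g:=1/c$, $\gamma:=1/\tau^{\hat q}$ and $\tau:=\tau^\alpha$. Since $\delta p=g\,\delta r$, the pair $(\delta\hat q,\delta\alpha)$ obeys a linear system with input $\delta\pi$, output $\delta q$ and transfer function

$$G(s)=\frac{(ks+\gamma)(\tau s+g)}{Q(s)},\qquad Q(s):=\tau s^2+\big(k+(1-\mu)g\big)s+\gamma.$$

Its state matrix has characteristic polynomial $Q/\tau$ and is therefore Hurwitz. For real $\nu$, expansion gives

$$|Q(\mathrm i\nu)|^2\operatorname{Re}G(\mathrm i\nu)=k\tau^2\nu^4+g\big[k^2+(1-\mu)kg-\mu\gamma\tau\big]\nu^2+g\gamma^2.$$

This is nonnegative for all $\nu$ if and only if the coefficient of $\nu^2$ is at least $-2\gamma\tau\sqrt{kg}$. After division by $g\gamma\tau$, that inequality is (8).

*Sufficient condition.* Fix an equilibrium, and split each $\delta q_j$ into its zero-state response $G_j\delta\pi_j$ and its free response. Truncating the input at $t$ and applying Parseval's identity gives $\int_0^t\delta\pi_j\,(G_j\delta\pi_j)\ge0$. The free response decays exponentially, so its $L^1$ norm is $O(\|\delta x(0)\|)$.

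Take $\xi$ and $P$ as in Appendix B with $\mathcal N_1=\varnothing$. Relations (11) and (12) do not use (C2), and they give

$$\tfrac d{dt}\tfrac12\|\xi\|_P^2\le-\|\omega\|_D^2-\delta\pi^T\delta q.$$

Hence, for a constant $K'$,

$$\tfrac12\|\xi(t)\|_P^2+\int_0^t\|\omega\|_D^2\le\tfrac12\|\xi(0)\|_P^2+K'\|\delta x(0)\|\sup_{[0,t]}\|\xi\|.$$

Taking suprema over bounded intervals shows that $\sup\|\xi\|=O(\|\delta x(0)\|)$ and that $\omega$ is square integrable. The states $(\delta\hat q_j,\delta\alpha_j)$ obey stable linear systems driven by $\delta\pi_j$, so $\sup\|\delta x\|=O(\|\delta x(0)\|)$. Thus every equilibrium is stable and every trajectory is bounded. Existence and convergence follow as in Appendix B, using Proposition 3.

*Necessary condition.* If (8) fails, choose $\nu>0$ with $\operatorname{Re}G(\mathrm i\nu)<0$. Take two buses, each with inertia $m$ and damping $D_0$, joined by a line of sensitivity $B_0$. Let $d=0$ and $F>0$. There is an equilibrium with $q=0$, $\tilde\theta=0$, $\lambda=\bar c$ and $\eta=0$. Near it, the face $\eta=0$ is invariant and the dynamics on that face are linear.

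Look for a mode proportional to $\exp(st)$, with $\operatorname{Re}s>0$, in which $\delta\lambda=0$ and the two buses have opposite deviations. Then $\delta q_1=-G(s)\omega_1$ and $s\tilde\theta=2\omega_1$, and the equation for $\lambda$ holds automatically. Such a mode exists if

$$ms+D_0+2B_0/s+G(s)=0. \tag{16}$$

Fix $B_0>0$ with $2B_0/\nu>\operatorname{Im}G(\mathrm i\nu)$. For $s=\varepsilon+\mathrm i\nu$, equation (16) holds with

$$m:=-\frac{\operatorname{Im}\big(2B_0/s+G(s)\big)}\nu,\qquad D_0:=-m\varepsilon-\operatorname{Re}\big(2B_0/s+G(s)\big).$$

Both numbers are positive at $\varepsilon=0$, and hence for small $\varepsilon>0$. This network has an exponentially growing mode for every $\tau^\lambda$ and $T^\eta$, so its equilibrium is unstable. ∎

### F. Proof of Theorem 3

Within each stage, the rule (9) keeps the state bounded. Each stage therefore either ends according to (9) or lasts forever.

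Fix $x^*\in\mathbb E$, $\kappa=1$ and $\mathcal N_1=\{j\mid\mu_j=0\}$. For all sufficiently large $l$, (C2) holds for every generator. Then (13) is valid during stage $l$, with $K$ independent of $l$.

By the growth condition and $\rho\le\rho_0$, the quantities $\delta q$, $f$ and $\dot\xi$ are $O\big((1+\|\delta x\|)/\rho\big)$, and $\Phi_j(v)=O(1+v^2)$. By (10) and the formula for $R_j$,

$$V\le K_14^l\big(1+\|\delta x\|^2\big),$$

with $K_1$ independent of $l$. Apply (13) and let $t_0\downarrow s_l$ within $\mathcal T$. Throughout stage $l$ we obtain

$$N(t)+\int_{s_l}^t\|\omega\|^2\le K_24^l\big(1+N(s_l)\big),$$

where $K_2$ depends on the data and on $x(0)$, but not on $l$. Once $K_24^l<5^{l+1}$, equality (9) cannot occur. Hence there is a last stage.

During the last stage, $\rho$ is constant and the left side of (9) stays below its fixed right side. The trajectory is thus bounded and $\omega$ is square integrable. Proposition 3 holds for every $\rho>0$, so $\operatorname{dist}(x(t),\mathbb E)\to0$. ∎
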